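# A Short Proof of Exact Permutation Recovery Under Unknown Scale and Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two noisy copies of $n$ feature vectors in $\mathbb R^d$ that differ by an unknown permutation, scale and shift. Galstyan, Karagulyan and Minasyan (2026) showed that standardization followed by the Least Sum of Logarithms (LSL) estimator recovers the permutation at a separation of order $(d\log n)^{1/4}\vee\sqrt{\log n}\vee\sqrt{\rho_\sigma}$, where $\rho_\sigma$ is the largest ratio of two noise variances.

We give a short, elementary proof of their theorem. It needs no bound on the relative error of the estimated scale and no covering argument. Its only probabilistic inequalities are the tail bounds for one Gaussian variable and one chi-squared variable. The proof also gives smaller constants, removes the assumption $n\ge d$, and applies at every confidence level.

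## 1 Introduction

Feature matching asks which elements of two noisy lists describe the same object. When the lists come from different instruments, they may also use different units and origins. This is modeled by observations

$$
X_i=\theta_i+\sigma_i\xi_i,\qquad X_j^\#=\theta_j^\#+\sigma_j^\#\xi_j^\#,\qquad i,j\in[n]. \tag{1}
$$

The $2n$ vectors $\xi_i,\xi_j^\#$ are independent standard Gaussians in $\mathbb R^d$. The features and the positive noise levels are deterministic and unknown. For some permutation $\pi^*\in\mathfrak S_n$, scale $\tau^*>0$ and shift $\beta^*\in\mathbb R^d$, they satisfy

$$
\theta_i=\tau^*\theta^\#_{\pi^*(i)}+\beta^*,\qquad \sigma_i=\tau^*\sigma^\#_{\pi^*(i)},\qquad i\in[n]. \tag{2}
$$

The task is to find $\pi^*$.

**Known affine transformation.** If $\tau^*$ and $\beta^*$ are given, the problem is that of Collier and Dalalyan (2016). They proved that LSL succeeds once the noise-normalized distances between distinct features exceed a constant multiple of $(d\log n)^{1/4}\vee\sqrt{\log n}$, and that this order is optimal.

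**Estimation procedure.** For unknown $\tau^*$ and $\beta^*$, Galstyan, Karagulyan and Minasyan (2026), cited below as GKM, subtract the sample means. With $Z_i=X_i-\bar X_n$ and $Z_j^\#=X_j^\#-\bar X_n^\#$, their estimators are

$$
\hat\tau_n=\Bigg(\frac{\sum_i\|Z_i\|^2}{\sum_i\|Z_i^\#\|^2}\Bigg)^{1/2},\qquad
\hat\pi_n^{\rm LSL}\in\operatorname*{arg\,min}_{\pi\in\mathfrak S_n}\ \sum_{i=1}^n\log\big\|Z_i-\hat\tau_nZ^\#_{\pi(i)}\big\|^2. \tag{3}
$$

The centered vector $Z_i$ has law $\mathcal N(\mu_i,s_i^2I_d)$, where

$$
\mu_i=\theta_i-\bar\theta_n,\qquad s_i^2=\frac{n-2}{n}\sigma_i^2+\frac1{n^2}\sum_{k=1}^n\sigma_k^2\ \ge\ \Big(1-\frac1n\Big)\sigma_{\min}^2. \tag{4}
$$

**Definition 1.** The separation distance of the centered sample and the noise ratio are

$$
\kappa(\boldsymbol Z)=\min_{i\ne j}\frac{\|\mu_i-\mu_j\|}{\sqrt{s_i^2+s_j^2}},\qquad \rho_\sigma=\frac{\sigma_{\max}^2}{\sigma_{\min}^2}.
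$$

The main result of GKM is their Theorem 2. It assumes $n\ge d$, $n\ge8$ and $4e^{-d/(1024\alpha_\sigma^2)}\le\delta<1$, where $\alpha_\sigma^2=\sigma_{\max}^2/\sum_k\sigma_k^2$. It states that $\hat\pi_n^{\rm LSL}=\pi^*$ with probability at least $1-4\delta$ whenever

$$
\kappa(\boldsymbol Z)\ge5\big(d\log(12n^3/\delta)\big)^{1/4}+17\sqrt{\log(24n^3/\delta)}+52\sqrt{\rho_\sigma\log(4/\delta)}. \tag{5}
$$

The difficulty is that $\hat\tau_n$ depends on all the data and multiplies vectors that may be arbitrarily long. We handle it with two observations.

**1.** Using $\hat\tau_n$ in place of $\tau^*$ moves the second sample by exactly the difference between the norms of two independent, identically distributed Gaussian arrays. This difference is bounded by the absolute value of one conditionally Gaussian variable (Proposition 1).

**2.** The part of this movement that involves the features of a pair $(i,j)$ lies in a fixed plane containing $\mu_i$ and $\mu_j$. Inside that plane the triangle inequality suffices. Orthogonally to it, the squared distance is a quadratic polynomial in the scale, determined by three chi-squared variables. This yields Theorem 1, which contains the theorem of GKM.

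**Notation.** We write $[n]=\{1,\dots,n\}$ and denote its set of permutations by $\mathfrak S_n$. A bar denotes an average over $[n]$, and $\sigma_{\min},\sigma_{\max}$ are the extreme values of the $\sigma_i$. Bold letters denote arrays such as $\boldsymbol Z=(Z_1,\dots,Z_n)\in\mathbb R^{nd}$. All norms are Euclidean, so $\|\boldsymbol Z\|^2=\sum_i\|Z_i\|^2$. The space of centered arrays is $H=\{\boldsymbol u\in\mathbb R^{nd}:\sum_iu_i=0\}$.

## 2 Related Work

The LSL estimator and its minimax analysis are due to Collier and Dalalyan (2016). Galstyan, Minasyan and Dalalyan (2022) extended the analysis to samples with outliers. A separate line of work treats random features, including geometric planted matching (Kunisky and Niles-Weed, 2022) and matching under an unknown rotation (Niu, Schramm and Xu, 2026).

The model, the estimator and the rate considered here all belong to GKM, whose proof is the only earlier one we know. We retain one of its steps, the passage from normalized pairwise distances to the sum of logarithms (Step 3 in Appendix A.2). That argument comes from Collier and Dalalyan (2016), and GKM gave the weighted form that we use.

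The other ingredients are classical. The chi-squared bound is that of Laurent and Massart (2000), and identity (13) below is Stewart's theorem from plane geometry. Proposition 1 could also be deduced from Gaussian concentration for Lipschitz functions (Boucheron, Lugosi and Massart, 2013, Chapter 5). We prove it directly from the rotation invariance of a pair of independent Gaussian copies, which also underlies the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986).

## 3 Main Theoretical Results

We first bound the effect of estimating the scale, and then state the recovery theorem.

### 3.1 Effect of the estimated scale

Put $Y_i=\tau^*Z^\#_{\pi^*(i)}$. By (1) and (2), the array $\boldsymbol Y$ is obtained by centering the vectors $\theta_i+\sigma_i\xi^\#_{\pi^*(i)}$. It is therefore an independent copy of $\boldsymbol Z$. Both arrays have a density on $H$, so $\boldsymbol Z$, $\boldsymbol Y$ and $\boldsymbol Z+\boldsymbol Y$ are almost surely nonzero when $n\ge2$. The definition of $\hat\tau_n$ gives

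$$
\big\|\hat\tau_n\boldsymbol Z^\#-\tau^*\boldsymbol Z^\#\big\|=\big|\,\|\boldsymbol Z\|-\|\boldsymbol Y\|\,\big|.
$$

**Proposition 1 (Displacement bound).** *Assume (1) and (2), with $n\ge2$. For every $y>0$, with probability at least $1-2e^{-y}$,*

$$
\big|\,\|\boldsymbol Z\|-\|\boldsymbol Y\|\,\big|\le2\sigma_{\max}\sqrt y. \tag{6}
$$

The proof is in Appendix A.1. The bound does not involve $n$, $d$ or the features, and it holds even when $\hat\tau_n/\tau^*$ is far from one.

### 3.2 Exact permutation recovery

**Theorem 1 (Exact permutation recovery).** *Assume (1) and (2). Let $n\ge3$, $d\ge1$ and $\delta\in(0,1)$. If*

$$
\kappa(\boldsymbol Z)\ge3\big(d\log(14n^2/\delta)\big)^{1/4}+6\sqrt{\log(14n^2/\delta)}+5\sqrt{\rho_\sigma\log(4/\delta)}, \tag{7}
$$

*then, with probability at least $1-\delta$, the permutation $\pi^*$ is the unique minimizer in (3).*

The proof is in Appendix A.2. Since $14n^2\le12n^3$, condition (5) implies (7). Theorem 1 thus gives Theorem 2 of GKM for the same estimator, with its stated constants and on its whole range of parameters.

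## 4 Motivation and Discussion

This section explains the design of the proof. Nothing in it is used in the appendices.

**Why a plane is needed.** Proposition 1 alone shows that rescaling changes each distance by $O(\sigma_{\max})$. That is too crude in high dimension. With unit noise and separation $\kappa\ll\sqrt d$, correct and incorrect distances differ by only about $\sqrt{d+\kappa^2}-\sqrt d\approx\kappa^2/(2\sqrt d)$. In a plane containing $\mu_i$ and $\mu_j$, the gap is of order $\kappa$. We therefore apply the displacement bound only inside that plane.

**Comparison with the earlier proof.** The argument of GKM has three main components, which are replaced as follows.

| In GKM | Here |
|---|---|
| Concentration of $\lVert\boldsymbol Z\rVert^2$ through an $nd\times nd$ quadratic form, followed by the analysis of a ratio (their Proposition 1 and Theorem 1) | One scalar Gaussian tail bound |
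| Two suprema over the scale, each controlled by a net and a derivative estimate (their Lemmas 3 and 4) | Identity (13) and the triangle inequality |
| Cross terms in a data-dependent direction, and a random proxy for the separation distance | Pythagoras' theorem for a fixed plane |

Their analysis needs the relative error of $\hat\tau_n$ to be small, which restricts $\delta$. It also produces remainders involving $d/n$. Neither issue arises here, which is why Theorem 1 has no corresponding assumptions.

## 5 Conclusion

Exact recovery by standardized LSL follows from a bound on how far rescaling moves the sample and from an orthogonal decomposition of each pairwise distance. The relative error of the scale estimate, which GKM also study for its own sake, plays no role. We do not address their question of whether another estimator can improve the dependence on $\rho_\sigma$.

## Appendix A: Postponed Proofs from Section 3

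We use the Gaussian tail bound $\mathbf P(|G|>a)\le2e^{-a^2/(2v)}$, valid for $a>0$ and a centered Gaussian $G$ of variance at most $v$. We also use the following standard lemma, whose proof is recalled in Appendix B. By convention, $\chi^2_0$ is the point mass at zero.

**Lemma 1** (Laurent and Massart, 2000). *If $V\sim\chi^2_m$ and $x>0$, then $\mathbf P\big(|V-m|>2\sqrt{mx}+2x\big)\le2e^{-x}$.*

### A.1 Proof of Proposition 1

Let $\boldsymbol U=(\boldsymbol Z+\boldsymbol Y)/\|\boldsymbol Z+\boldsymbol Y\|$, a unit vector in $H$. By the triangle inequality,

$$
\big|\,\|\boldsymbol Z\|-\|\boldsymbol Y\|\,\big|=\frac{|\langle\boldsymbol Z-\boldsymbol Y,\boldsymbol Z+\boldsymbol Y\rangle|}{\|\boldsymbol Z\|+\|\boldsymbol Y\|}\le|\langle\boldsymbol Z-\boldsymbol Y,\boldsymbol U\rangle|.
$$

The arrays $\boldsymbol Z-\boldsymbol Y$ and $\boldsymbol Z+\boldsymbol Y$ are jointly Gaussian and uncorrelated. Hence $\boldsymbol Z-\boldsymbol Y$ is independent of $\boldsymbol U$. For a fixed unit vector $\boldsymbol u\in H$, the sample means drop out and

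$$
\langle\boldsymbol Z-\boldsymbol Y,\boldsymbol u\rangle=\sum_{i=1}^n\sigma_i\big\langle\xi_i-\xi^\#_{\pi^*(i)},u_i\big\rangle .
$$

This is a centered Gaussian of variance $2\sum_i\sigma_i^2\|u_i\|^2\le2\sigma_{\max}^2$. Conditioning on $\boldsymbol U$ and applying the Gaussian tail bound proves (6). ∎

### A.2 Proof of Theorem 1

Define

$$
t=\frac{\hat\tau_n}{\tau^*}=\frac{\|\boldsymbol Z\|}{\|\boldsymbol Y\|},\qquad c_{ij}=\|Z_i-tY_j\|^2,\qquad v_{ij}=s_i^2+s_j^2,\qquad w_{ij}=s_i^2+t^2s_j^2.
$$

Since $tY_j=\hat\tau_nZ^\#_{\pi^*(j)}$, we must show that the identity is the unique minimizer of $\pi\mapsto\prod_ic_{i\pi(i)}$.

Almost surely, every $c_{ii}$ is positive. Indeed, $c_{ii}=0$ forces $\|Z_i\|^2\|\boldsymbol Y\|^2=\|Y_i\|^2\|\boldsymbol Z\|^2$. For $n\ge3$ this is a nontrivial polynomial equation on $H\times H$, where $(\boldsymbol Z,\boldsymbol Y)$ has a density.

Write $\kappa=\kappa(\boldsymbol Z)$ and set

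$$
x=\log\frac{14n^2}{\delta},\qquad y=\log\frac4\delta,\qquad T=2\sqrt{dx}+2x,\qquad r=\sqrt{2x}+2\sqrt{\rho_\sigma y}.
$$

Condition (7) gives

$$
(1+\sqrt2)\,r+\sqrt{3T}\le\sqrt6\,(dx)^{1/4}+(2+\sqrt2+\sqrt6)\sqrt x+(2+2\sqrt2)\sqrt{\rho_\sigma y}<\kappa.
$$

Consequently,

$$
\kappa>r\qquad\text{and}\qquad(\kappa-r)^2-T>2(r^2+T). \tag{8}
$$

**Step 1: the good event.** For $i,j\in[n]$, possibly equal, fix a subspace of dimension $\min(2,d)$ that contains $\mu_i$ and $\mu_j$. Use the same subspace for $(i,j)$ and $(j,i)$. Let $P_{ij}$ be the orthogonal projection onto it. The complementary projection $Q_{ij}=I_d-P_{ij}$ annihilates $\mu_i$ and $\mu_j$, and has rank $m=d-\min(2,d)$.

Let $\Omega$ be the event on which (6) holds and, for all $i,j\in[n]$,

$$
\big\|P_{ij}(Z_i-Y_j)-(\mu_i-\mu_j)\big\|^2\le2x\,v_{ij}, \tag{9}
$$

$$
\big|\,\|Q_{ij}W\|^2-mv\,\big|\le Tv\qquad\text{for }(W,v)=(Z_i,s_i^2),\ (Y_j,s_j^2),\ (Z_i-Y_j,v_{ij}). \tag{10}
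$$

The left side of (9), divided by $v_{ij}$, is chi-squared with at most two degrees of freedom. So (9) fails with probability at most $\mathbf P(\chi_2^2>2x)=e^{-x}$. In each of the three cases of (10), $\|Q_{ij}W\|^2/v\sim\chi^2_m$, and Lemma 1 bounds the failure probability by $2e^{-x}$. With Proposition 1, the union bound gives

$$
\mathbf P(\Omega^{\sf c})\le2e^{-y}+7n^2e^{-x}=\delta.
$$

The rest of the proof is deterministic and takes place on $\Omega$. Exchanging $\boldsymbol Z$ and $\boldsymbol Y$ preserves $\Omega$, replaces $t$ by $1/t$, and replaces $c_{ij}$ by $c_{ji}/t^2$. This does not affect whether the identity is the unique minimizer. We may therefore assume $t\le1$.

**Step 2: the pairwise costs.** Fix $i,j$ and write $P=P_{ij}$ and $Q=Q_{ij}$. By Pythagoras' theorem,

$$
c_{ij}=\|P(Z_i-tY_j)\|^2+\|Q(Z_i-tY_j)\|^2. \tag{11}
$$

Consider the first term. By (4) we have $v_{ij}\ge\sigma_{\min}^2$, so (6) gives

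$$
\|(1-t)PY_j\|\le(1-t)\|\boldsymbol Y\|=\|\boldsymbol Y\|-\|\boldsymbol Z\|\le2\sqrt{\rho_\sigma y\,v_{ij}}.
$$

Since $Z_i-tY_j=(Z_i-Y_j)+(1-t)Y_j$, the triangle inequality and (9) yield

$$
\big\|P(Z_i-tY_j)-(\mu_i-\mu_j)\big\|\le r\sqrt{v_{ij}}. \tag{12}
$$

For the second term, expanding the squares shows that

$$
\|Q(Z_i-tY_j)\|^2=(1-t)\|QZ_i\|^2+t\,\|Q(Z_i-Y_j)\|^2-t(1-t)\|QY_j\|^2. \tag{13}
$$

The same combination of the variances is $(1-t)s_i^2+tv_{ij}-t(1-t)s_j^2=w_{ij}$. Applying (10) to the three terms, we obtain

$$
\big|\,\|Q(Z_i-tY_j)\|^2-mw_{ij}\,\big|\le T\big(s_i^2+t(2-t)s_j^2\big)\le Tv_{ij}. \tag{14}
$$

Now put $\Lambda=m+2(r^2+T)$ and insert (12) and (14) into (11). For $i=j$, the inequality $v_{ii}\le2w_{ii}$ gives

$$
c_{ii}\le mw_{ii}+(r^2+T)\,v_{ii}\le\Lambda w_{ii}.
$$

For $i\ne j$, we have $\|\mu_i-\mu_j\|\ge\kappa\sqrt{v_{ij}}$ and $v_{ij}\ge w_{ij}$. Together with (8), these give

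$$
c_{ij}\ge mw_{ij}+\big((\kappa-r)^2-T\big)\,v_{ij}>\Lambda w_{ij}.
$$

**Step 3: from pairs to permutations.** Let $p=1/(1+t^2)$. The weighted arithmetic–geometric mean inequality gives

$$
w_{ij}=p\,w_{ii}+(1-p)\,w_{jj}\ge w_{ii}^{\,p}\,w_{jj}^{\,1-p}.
$$

Let $\pi$ be any permutation other than the identity. It maps the nonempty set $S=\{i:\pi(i)\ne i\}$ onto itself, so

$$
\prod_{i\in S}c_{i\pi(i)}>\Lambda^{|S|}\prod_{i\in S}w_{i\pi(i)}\ge\Lambda^{|S|}\prod_{i\in S}w_{ii}\ge\prod_{i\in S}c_{ii}.
$$

Multiplying by $\prod_{i\notin S}c_{ii}>0$ shows that $\pi$ has strictly larger cost than the identity. ∎

## Appendix B: Proof of the Technical Lemma

The case $m=0$ of Lemma 1 is trivial, so let $m\ge1$. For $|\lambda|<1/2$,

$$
\log\mathbf E\,e^{\lambda(V-m)}=-m\lambda-\frac m2\log(1-2\lambda)=\frac m2\sum_{k\ge2}\frac{(2\lambda)^k}{k}\le\frac{m\lambda^2}{1-2|\lambda|}.
$$

Take $\lambda=\pm\sqrt x/(\sqrt m+2\sqrt x)$. By Markov's inequality, each of the two tails has probability at most

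$$
\exp\Big(\frac{m\lambda^2}{1-2|\lambda|}-|\lambda|\big(2\sqrt{mx}+2x\big)\Big)=e^{-x}.\qquad∎
$$
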